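# The Cost of Independent Link Failures in Randomized Gossip on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the two models of unreliable gossip introduced by Shi, Johansson and Johansson. In one, the two messages of a meeting succeed or fail together; in the other, they do so independently. We give every message the same constant success probability, so both models have the same expected dynamics. We consider connected $n$-node networks with bounded degree and selection probabilities bounded below, and a fixed accuracy $\epsilon\le1/4$. We construct networks of maximum degree three on which independence increases the $\epsilon$-computation time by a factor of order at least $\sqrt{\log n}/(\log\log n)^2$. We also prove that the factor is $O(\sqrt{\log n})$ on every network in this class, and that it is bounded when the expected dynamics takes at least $n\log^2 n$ time slots to mix. The worst-case cost of independence in this class is thus $(\log n)^{1/2+o(1)}$.

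## 1 Introduction

In a randomized gossip algorithm, neighboring nodes meet at random and move to the midpoint of their values [2]. A meeting needs two messages, and if just one arrives, just one node moves. Shi, Johansson and Johansson [1] asked how the dependence between the two messages affects the algorithm. For perfectly dependent communication, they bounded the $\epsilon$-computation time through the spectral gap of the network [1, Theorem 2]. For independent communication, their bound is exponential in the product of the diameter and the number of arcs [1, Theorem 5].

It is natural to ask how far the second bound can be improved. In particular, with equal success probabilities, is independent communication as fast as dependent communication up to a constant?

Mean-square analysis, developed for asymmetric gossip by Fagnani and Zampieri [3, 4], suggests that it is. It gives both models the same spectral upper bound. Their computation times therefore agree up to a constant as $\epsilon\to0$, and up to $O(\log n)$ in general (Remark 1). Frasca and Hendrickx [5] showed that the error in the consensus value caused by one-sided updates is also small. Finer estimates at fixed accuracy have been obtained for two-sided updates, under the name of the averaging process [6–10]. I know of no earlier result that separates the two models by an unbounded factor, or that improves the logarithmic comparison for all bounded-degree networks.

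This paper does both. Let $\tau$ be the mixing time of the expected dynamics. For bounded degree, selection probabilities bounded below and a constant success probability, we prove that independent communication takes
$$O\big(\tau\log\epsilon^{-1}+\sqrt{n\tau}\,\log n\big)$$
slots. We then construct networks on which the second term is necessary up to $(\log\log n)^2$, although dependent communication takes only $O(\tau\log\epsilon^{-1})$ slots.

The networks are expanders with many short paths attached. Under independent communication, a slight surplus of messages in one direction lets a path keep its initial value for a long time. Among many paths, one is likely to have such a surplus. Under perfectly dependent communication, no surplus can occur.

Several ingredients come from earlier work. The backward process is the usual dual of averaging dynamics [6, 10]. The first stage of Section 5.2.1 is a Nash-type spreading estimate of the kind proved by Elboim, Peres and Peretz [10] for two-sided updates. Bounding fluctuations by dissipated energy follows [5]. The main new step in the upper bound is a spreading estimate for one-sided updates, under which the Euclidean norm of the backward process can increase.

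Section 2 collects the tools, and Section 3 defines the model. Section 4 proves the upper bound, Section 5 gives the construction, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $\|X\|_{L^p}=(\mathbf E|X|^p)^{1/p}$. Powers and minima of vectors are taken entrywise. The unit vectors are $e_i$, and $J=\mathbf 1\mathbf 1^T/n$.

The letters $c,C$ denote positive constants that may change from line to line. They, and the meaning of "$n$ large", depend only on the parameters $\Delta,a_*,P$ introduced below.

### 2.1 Weighted Graphs

Let $\mathcal G$ be a connected undirected graph on $n$ nodes, with degrees at most $\Delta$ and edge weights $w_{ij}\in[a_*,2]$. Let $\mathcal L$ be its Laplacian, $\lambda_2$ the smallest positive eigenvalue of $\mathcal L$, and $G$ the pseudoinverse of $\mathcal L$. Put
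$$\mathcal E(f)=f^T\mathcal Lf,\qquad R_{ij}=(e_i-e_j)^TG(e_i-e_j),$$
$$\rho_i=\sum_{j}w_{ij}R_{ij},\qquad B(f)=\sum_i\rho_if_i^2 .$$

By Kirchhoff's theorem [11], $w_{ij}R_{ij}$ is the probability that $\{i,j\}$ lies in a random spanning tree drawn with probability proportional to the product of its weights. Hence $\rho_i\le\Delta$, and $R_{ij}\le1/a_*$ on edges.

**Lemma 1.**

1. If $\mathbf 1^Tf=0$, then $\|f\|_\infty^2\le C\|f\|\,\mathcal E(f)^{1/2}$.
2. For every $f$, $B(f)\le2\|f\|^2+C\|f\|\,\mathcal E(f)^{1/2}$.
3. For every node, $G_{ii}\le C\lambda_2^{-1/2}$. For every edge, $\|G(e_i-e_j)\|_\infty\le1/a_*$.

*Proof.* The Cauchy–Schwarz inequality gives
$$\sum_{\text{edges }\{i,j\}}|f_i-f_j|\,(|f_i|+|f_j|)\le C\|f\|\,\mathcal E(f)^{1/2}.\tag{1}$$

For part 1, we may assume that $\|f\|_\infty=f_i$ for some $i$. Telescope $\max(f,0)^2$ along a simple path from $i$ to a node where $f\le0$, and apply (1).

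For part 2, root the random spanning tree. An edge from a parent $i$ to a child $j$ satisfies $f_i^2+f_j^2\le2f_j^2+|f_i^2-f_j^2|$, and each node is a child at most once. Sum over the tree, take expectations and apply (1).

For part 3, the vector $f=Ge_i$ has zero sum, $f_i=\mathcal E(f)=G_{ii}$ and $\|f\|^2\le G_{ii}/\lambda_2$. Part 1 gives the first claim. The vector $G(e_i-e_j)$ has zero sum, and by the maximum principle its entries span an interval of length $R_{ij}$. This gives the second. $\square$

### 2.2 Stochastic Matrices

We use the following case of a theorem of Peres and Sousi [12]; see also Oliveira [13].

**Lemma 2.** Let $M$ be an irreducible symmetric stochastic matrix with diagonal entries at least $1/2$. Suppose that its Markov chain, from any start, hits any given set of at least $n/4$ states in expected time at most $t$. Then $\|M^k-J\|_\infty\le1/2$ for some $k\le Kt$, where $K$ is an absolute constant.

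### 2.3 Martingales

The next statement is the Burkholder–Rosenthal inequality in the form of [14, Theorem 4.1].

**Lemma 3.** There is an absolute constant $K$ such that, for $q\ge2$ and any finite martingale difference sequence $(d_l)$,
$$\Big\|\sum_l d_l\Big\|_{L^q}\le K\sqrt q\,\Big\|\sum_l\mathbf E(d_l^2\mid\mathcal F_{l-1})\Big\|_{L^{q/2}}^{1/2}+Kq\,\big\|\max_l|d_l|\big\|_{L^q}.$$

**Lemma 4.** Let $(Y_k)$ be adapted and let $\sigma$ be a stopping time. Suppose that, on $\{\sigma>k\}$, the value $Y_k$ lies in a fixed interval of length $R$ and $\mathbf E(e^{Y_{k+1}-Y_k}\mid\mathcal F_k)\le1-\alpha$. Then $\mathbf P(\sigma>k)\le e^{R-\alpha k}$.

*Proof.* By induction, $\mathbf E(e^{Y_k-Y_0};\sigma>k)\le(1-\alpha)^k$. The integrand is at least $e^{-R}$. $\square$

## 3 Problem Definition

We use the model of [1] with a constant success probability that is the same in both directions.

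### 3.1 Node Pair Selection Process

A network is given by an $n\times n$ stochastic matrix $A=[a_{ij}]$. In each slot, independently of the past, the ordered pair $(i,j)$ is selected with probability $a_{ij}/n$. Nothing happens if $i=j$.

For $i\ne j$ put $w_{ij}=a_{ij}+a_{ji}$, and let $\mathcal G$ be the graph of pairs with positive weight. The edge $\{i,j\}$ is thus selected with probability $w_{ij}/n$. The following assumption holds throughout.

**A1.** *(Connectivity and Bounded Degree)* The graph $\mathcal G$ is connected and has degrees at most $\Delta$. Every nonzero off-diagonal entry of $A$ is at least $a_*>0$.

Uniform neighbor selection on any connected graph with degrees at most $\Delta$ satisfies A1 with $a_*=1/\Delta$.

### 3.2 Node Communication Process

The two selected nodes send each other their values. Each message arrives with probability $P\in(0,1)$, independently of the selections and of other slots. A node that receives a message moves to the midpoint of the two values. All other nodes keep their values. We compare two cases.

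**A2.** *(Perfectly Dependent Communication)* Either both messages arrive or neither does.

**A3.** *(Independent Communication)* The two messages arrive independently.

In both cases $x(k+1)=W(k)x(k)$, with independent and identically distributed stochastic matrices $W(k)$. Node $i$ moves towards $j$ with probability $r_{ij}=Pw_{ij}/n$, so
$$\bar W=\mathbf EW(k)=I-\frac{P}{2n}\mathcal L .$$
This matrix is symmetric and stochastic. Its diagonal entries are at least $1/2$, so it is positive semidefinite. We write $\Phi_k=W(k-1)\cdots W(0)$.

Put $\Gamma_i(x)=\frac14\sum_jr_{ij}(x_i-x_j)^2$. This is the mean squared change of $x_i$ in one slot, and in both cases
$$\mathbf E\,(W(k)x)^2=\bar Wx^2-\Gamma(x).\tag{2}$$

### 3.3 Problem

Let $\mathcal H(k)=\max_ix_i(k)-\min_ix_i(k)$, which is nonincreasing in $k$. We always take $0<\epsilon\le1/4$.

**Definition 1.** The *$\epsilon$-computation time* [1] is
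$$T(\epsilon)=\sup_{x(0):\,\mathcal H(0)>0}\ \inf\big\{k:\ \mathbf P\big(\mathcal H(k)\ge\epsilon\mathcal H(0)\big)\le\epsilon\big\}.$$
We denote it by $T_{\rm dep}(\epsilon)$ under A2 and by $T_{\rm ind}(\epsilon)$ under A3. The *mixing time* of the expected dynamics is
$$\tau=\min\{k:\ \|\bar W^k-J\|_\infty\le1/2\}.$$

The problem is to determine how large $T_{\rm ind}/T_{\rm dep}$ can be. We first record some elementary bounds.

**Lemma 5.** Under A2 or A3, we have $T(\epsilon)\ge\tau/2$, $\tau\ge n/\lambda_2$ and, for large $n$, $\tau\ge cn\log n$.

*Proof.* At $k=T(\epsilon)$ we have $\mathbf E\mathcal H(k)\le2\epsilon\mathcal H(0)$. By convexity, $\bar W^k$ shrinks the range of every vector by at least one half. Thus $\|(\bar W^{2k}-J)x\|_\infty\le\|x\|_\infty/2$, which gives the first bound.

The second follows from $1/2\ge(1-P\lambda_2/2n)^\tau\ge1-\tau\lambda_2/2n$.

The Markov chain $\bar W$ moves with probability at most $\Delta/n$ per slot. At time $\tau$ it is therefore within distance $4\Delta\tau/n$ of its start with probability at least $3/4$. By the definition of $\tau$, that ball contains at least $n/2$ nodes. The degree bound now gives the third claim. $\square$

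**Remark 1.** Summing the entries of (2) shows that, in both models, the expected squared distance to the consensus line contracts by at least the factor $1-P\lambda_2/2n$ per slot. Markov's inequality gives the upper bound in
$$c\,n\lambda_2^{-1}\log\epsilon^{-1}\le T(\epsilon)\le C\,n\lambda_2^{-1}\log(n/\epsilon),$$
and starting from an eigenvector gives the lower bound. This standard argument [2, 4] needs no degree bound. It shows that the ratio of the two times is $O(\log n)$, and that it is bounded when $\epsilon\le1/n$.

## 4 Convergence under Independent Communication

The main result of this section is the following upper bound.

**Theorem 1.** Suppose A1 and A3 hold. For large $n$ and all $0<\epsilon\le1/4$,
$$T_{\rm ind}(\epsilon)\le C\big(\tau\log\epsilon^{-1}+\sqrt{n\tau}\,\log n\big).$$
Consequently,
$$T_{\rm ind}(\epsilon)\le C\big(\log\epsilon^{-1}+\sqrt{\log n}\big)\,T_{\rm dep}(\epsilon),$$
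and the term $\sqrt{\log n}$ can be omitted if $\tau\ge n\log^2n$.

Each current value is a random weighted average of earlier values. We show that these weights spread over many nodes with very high probability, and that such spreading makes high moments of the disagreement contract.

### 4.1 Key Lemmas

#### 4.1.1 Moments of Weighted Averages

**Lemma 6.** Let $g,x\in\mathbb R^n$ be deterministic. Under A2 or A3,
$$\operatorname{Var}\langle g,\Phi_kx\rangle\le2\langle\bar W^kg^2,x^2\rangle,\tag{3}$$
$$2\,\mathbf E(\Phi_kx)_i^2\le(\bar W^kx^2)_i+(\bar W^kx)_i^2.\tag{4}$$
Under A3, moreover,
$$\mathbf E\langle\mathbf 1,\Phi_ke_j\rangle^2\le2-P.\tag{5}$$

*Proof.* Let $x(l)=\Phi_lx$. Telescoping (2) gives
$$\sum_{l<k}\mathbf E\langle\bar W^{k-1-l}g^2,\Gamma(x(l))\rangle=\langle\bar W^kg^2,x^2\rangle-\mathbf E\langle g^2,x(k)^2\rangle.\tag{6}$$

The process $\langle\bar W^{k-l}g,x(l)\rangle$, $0\le l\le k$, is a martingale. Put $h=\bar W^{k-1-l}g$. At most two nodes change in slot $l$, so the conditional variance of the corresponding increment is at most
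$$\mathbf E\big(\langle h,x(l+1)-x(l)\rangle^2\mid x(l)\big)\le2\langle h^2,\Gamma(x(l))\rangle .$$
Jensen's inequality gives $h^2\le\bar W^{k-1-l}g^2$, and (3) follows from (6).

If $g\ge0$, the factor $2$ can be dropped, because two simultaneous changes have opposite signs. Taking $g=e_i$ and keeping the last term of (6) gives (4).

If $g=\mathbf 1$, only one-sided updates contribute. Under A3 the conditional variance is then $(1-P)\langle\mathbf 1,\Gamma(x(l))\rangle$. For $x=e_j$, the total variance is at most $1-P$ by (6), and the mean is $1$. This proves (5). $\square$

By (3) and Jensen's inequality,
$$\mathbf E\langle g,\Phi_ke_j\rangle^2\le3(\bar W^kg^2)_j,\qquad\text{and hence}\qquad\mathbf E\|\Phi_k^Tg\|^2\le3\|g\|^2.\tag{7}$$

**Lemma 7.** There are absolute constants $K,\delta_0>0$ with the following property, under A2 or A3. Let $p\ge2$ be a power of two. Let $g\ge0$ satisfy $\mathbf 1^Tg\le1$ and $\|g\|_\infty\le b$, where $pb\le\delta_0$. Then, for all $y\in\mathbb R^n$ and $k\ge0$,
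$$\big\|\langle g,(\Phi_k-\bar W^k)y\rangle\big\|_{L^p}\le K\sqrt{pb}\ \langle\bar W^kg,|y|^p\rangle^{1/p}.$$

*Proof.* By splitting $y$ into its positive and negative parts, we may assume $y\ge0$. If $\langle\bar W^kg,y^p\rangle=0$, the left side vanishes. Otherwise we scale this quantity to $1$.

Let $x(l)=\Phi_ly$ and $g(l)=\bar W^{k-l}g$, so that $0\le g(l)\le b$. For $m=1,2,4,\dots,p$ put $F_m(l)=\langle g(l),x(l)^m\rangle$. Hölder's inequality gives $F_m(0)\le1$. The Doob decomposition is
$$F_m(l)=F_m(0)+N_m(l)-S_m(l),$$
where $N_m$ is a martingale, $N_m(0)=S_m(0)=0$, and
$$S_m(l+1)-S_m(l)=\sum_{i,j}g_i(l+1)\,r_{ij}\,\varphi_m(x_i(l),x_j(l)),$$
$$\varphi_m(u,v)=\frac{u^m+v^m}2-\Big(\frac{u+v}2\Big)^m\ge0 .$$
Since $F_m\ge0$, we have $0\le S_m(k)\le1+N_m(k)$. In particular $\mathbf ES_p(k)\le1$. Also $S_1=0$, so the variable to be bounded is $N_1(k)$.

For $u,v\ge0$ and $q\ge2$,
$$|u^m-v^m|^q\le(u^{mq/2}-v^{mq/2})^2\le4\varphi_{mq}(u,v).$$
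The first inequality uses superadditivity of $t\mapsto t^{q/2}$. The second uses convexity of $t\mapsto t^{mq/2}$.

The increment of $N_m$ is $D_l-\mathbf E(D_l\mid x(l))$, where
$$D_l=\langle g(l+1),\,x(l+1)^m-x(l)^m\rangle .$$
This sum has at most two nonzero terms, and they have opposite signs. If $i$ moves towards $j$, its term has size at most $g_i(l+1)|x_i(l)^m-x_j(l)^m|$. Hence, for $m\le p/2$ and $q\in\{2,p/m\}$,
$$\mathbf E\big(|D_l|^q\mid x(l)\big)\le4b^{q-1}\big(S_{mq}(l+1)-S_{mq}(l)\big).$$

With $q=2$, the conditional variances of the increments of $N_m$ sum to at most $4bS_{2m}(k)$. With $q=p/m$, their $q$th absolute moments sum to at most $2^{q+2}b^{q-1}$. When $qb\le1$, we also have $qb^{1-1/q}\le2\sqrt{qb}$. Lemma 3 therefore yields
$$\|N_m(k)\|_{L^{p/m}}\le K_1\sqrt{pb}\,\Big(1+\|S_{2m}(k)\|_{L^{p/(2m)}}^{1/2}\Big)\tag{8}$$
with an absolute constant $K_1$.

Choose $\delta_0\le1$ with $3K_1\sqrt{\delta_0}\le1$. Starting from $m=p$, downward induction using (8) gives $\|S_m(k)\|_{L^{p/m}}\le2$ for every $m$. Now (8) with $m=1$ proves the lemma. $\square$

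#### 4.1.2 The Backward Process

The *backward process* is the Markov chain $\mu(l+1)=W_l^T\mu(l)$ on probability vectors, where the $W_l$ are independent copies of $W(0)$. The vector $\mu(k)$ has the law of $\Phi_k^T\mu(0)$.

When only $i$ moves towards $j$, the backward process transfers mass $\mu_i/2$ from $i$ to $j$. When both move, it transfers $(\mu_i-\mu_j)/2$.

With $K,\delta_0$ from Lemma 7, fix an absolute constant $0<\delta\le\delta_0$ such that $2\delta+2^{-5}+K\sqrt\delta\le1/4$.

**Definition 2.** A probability vector $\mu$ is *$p$-spread* if $\sum_j(\mu_j-\delta/p)_+\le\delta$.

Since $(u-b)_+\le u^2/b$ for $b>0$, the condition $\|\mu\|^2\le\delta^2/p$ is sufficient.

**Lemma 8.** Assume A2 or A3, and let $p\ge2$ be a power of two. Suppose that, from every $e_i$, the backward process visits a $p$-spread vector by time $k_0$ with probability at least $1-\delta^p$. Then
$$T(\epsilon)\le C(k_0+\tau)\Big(\log\epsilon^{-1}+\frac{\log n}p\Big).$$

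*Proof.* Let $\bar x(t)$ be the average of the entries of $x(t)$. Put
$$y=x(t)-\bar x(t)\mathbf 1,\qquad M(t)=\max_j\|y_j\|_{L^p},\qquad k=k_0+5\tau .$$
We show that $M(t+k)\le M(t)/2$.

Run the backward process from $e_i$ with the matrices $W(t+k-1),W(t+k-2),\dots,W(t)$. These are independent of $y$. Stop at the first $p$-spread vector or at time $k_0$, whichever comes first, and call that time $\sigma$. Set $g=\min(\mu(\sigma),\delta/p)$ if $\mu(\sigma)$ is $p$-spread, and $g=0$ otherwise.

Given the process up to $\sigma$, the product $\Phi$ of the remaining matrices has the law of $\Phi_{k-\sigma}$. Since $Jy=0$,
$$
\begin{aligned}
x_i(t+k)-\bar x(t)={}&\langle\mu(\sigma)-g,\Phi y\rangle+\langle g,(\bar W^{k-\sigma}-J)y\rangle\\
&+\langle g,(\Phi-\bar W^{k-\sigma})y\rangle .
\end{aligned}
$$
We bound the three terms in $L^p$.

- The first combines the entries of $y$ with nonnegative weights that are independent of $y$ and sum to $1-\mathbf 1^Tg$. This sum has $L^p$ norm at most $2\delta$. Minkowski's inequality, applied conditionally on the weights, gives the bound $2\delta M(t)$.
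- The second is at most $2^{-5}M(t)$, because $\|\bar W^{k-\sigma}-J\|_\infty\le2^{-5}$.
- The third is at most $K\sqrt\delta\,M(t)$, by Lemma 7 applied conditionally on $y$, $g$ and $\sigma$.

Thus $\|x_i(t+k)-\bar x(t)\|_{L^p}\le M(t)/4$. Averaging over $i$ gives the same bound for $\bar x(t+k)-\bar x(t)$, and so $M(t+k)\le M(t)/2$.

Since $M(0)\le\mathcal H(0)$, Markov's inequality and a union bound give
$$\mathbf P\big(\mathcal H(rk)\ge\epsilon\mathcal H(0)\big)\le n\,(2^{1-r}/\epsilon)^p.$$
This is at most $\epsilon$ once $r\ge1+2\log_2\epsilon^{-1}+(\log_2n)/p$. $\square$

Under A3 we measure spreading by the potential $\mu^TG\mu$. Its drift is at most a multiple of $B(\mu)/4-\|\mu\|^2+1/n$, which can be positive at nodes of high degree. The next lemma shows that, after $O(n)$ slots, the contribution of $B$ is small enough.

**Lemma 9.** Under A3 there is an integer $s_*\le C$ such that, for large $n$ and all $\mu\in\mathbb R^n$,
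$$\mathbf E\,B(\Phi_{s_*n}^T\mu)\le(4-P)\|\mu\|^2 .$$

*Proof.* The spectral theorem gives
$$\mathcal E(\bar W^lf)\le\frac n{Pl}\|f\|^2.\tag{9}$$
Applying (9) and Lemma 1(1) to $\bar W^le_i-\mathbf 1/n$, we obtain
$$\|\bar W^le_i\|^2\le\|\bar W^le_i\|_\infty\le1/n+C(n/l)^{1/4}.$$

Put $m(k)=\max_i\sum_j\mathbf E(\Phi_ke_j)_i^2$, so that $m(0)=1$. Apply (4) to the last $l$ of $k+l$ slots, with $x=\Phi_ke_j$, and sum over $j$. Together with (7), this gives
$$m(k+l)\le\tfrac12m(k)+\tfrac12\max_i\mathbf E\|\Phi_k^T\bar W^le_i\|^2\le\tfrac12m(k)+\frac2n+C(n/l)^{1/4}.$$
Iterate this with $l$ a large constant multiple of $n$. We obtain a constant integer $s_1$ such that, for large $n$ and $k_1=s_1n$,
$$m(k_1)\le P/(4\Delta).$$

Let $k_2=s_2n$, with the integer $s_2$ to be chosen, and put $\nu=\bar W^{k_2}\mu$. Then $\|\nu\|\le\|\mu\|$, and $\mathcal E(\nu)\le\|\mu\|^2/(Ps_2)$ by (9). Conditioning on the first $k_1$ slots and using (3),
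$$
\begin{aligned}
\mathbf EB(\Phi_{k_1+k_2}^T\mu)&=\sum_j\rho_j\mathbf E\langle\mu,\Phi_{k_1+k_2}e_j\rangle^2\\
&\le\sum_j\rho_j\mathbf E\langle\nu,\Phi_{k_1}e_j\rangle^2+2\Delta\,m(k_1)\|\mu\|^2.
\end{aligned}\tag{10}
$$
The last term is at most $(P/2)\|\mu\|^2$.

In the $j$th term of the remaining sum, split $\nu=\nu_j\mathbf 1+(\nu-\nu_j\mathbf 1)$. For the first part, (5) and Lemma 1(2) give
$$\sum_j\rho_j\nu_j^2\,\mathbf E\langle\mathbf 1,\Phi_{k_1}e_j\rangle^2\le\big(4-2P+Cs_2^{-1/2}\big)\|\mu\|^2 .$$
For the second part, (7) and the matrix inequality $I-\bar W^{k_1}\preceq k_1(I-\bar W)$ give
$$
\begin{aligned}
\sum_j\rho_j\mathbf E\langle\nu-\nu_j\mathbf 1,\Phi_{k_1}e_j\rangle^2&\le3\Delta\sum_{i,j}(\bar W^{k_1})_{ij}(\nu_i-\nu_j)^2\\
&=6\Delta\,\nu^T(I-\bar W^{k_1})\nu\le\frac{3\Delta s_1}{s_2}\|\mu\|^2 .
\end{aligned}
$$
By Minkowski's inequality, a sufficiently large constant $s_2$ makes the remaining sum in (10) at most $(4-3P/2)\|\mu\|^2$. Take $s_*=s_1+s_2$. $\square$

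**Lemma 10.** Assume A3, let $n$ be large, and let $\beta\ge8/(Pn)$. From any initial probability vector,
$$\mathbf P\big(\|\mu(l)\|^2>\beta\text{ for all }l\le k\big)\le\exp\big(C\sqrt{\tau/n}-c\beta k/n\big).$$

*Proof.* Consider one step from $\mu$ to $\mu'$. Given that $\{i,j\}$ is selected, the mass $a$ transferred from $i$ to $j$ satisfies
$$\mathbf E\big(a^2\mid\{i,j\}\big)=\frac P4\Big[(1-P)(\mu_i^2+\mu_j^2)+P(\mu_i-\mu_j)^2\Big]\le\frac P4(\mu_i^2+\mu_j^2).\tag{11}$$
The change in $\mu^TG\mu$ is $2\mu^TG(\mu'-\mu)+a^2R_{ij}$. Since $G\mathcal L=I-J$, its expectation is at most
$$\frac Pn\Big(\frac1n-\|\mu\|^2+\frac14B(\mu)\Big).$$

Define
$$U(\mu)=\frac P{4n}\sum_{l=0}^{s_*n-1}\mathbf E\,B(\Phi_l^T\mu),\qquad Z(\mu)=\mu^TG\mu+U(\mu).$$
The expected change in $U$ telescopes to $\frac P{4n}\big(\mathbf EB(\Phi_{s_*n}^T\mu)-B(\mu)\big)$. Put $D=Z(\mu')-Z(\mu)$. Whenever $\|\mu\|^2>\beta$, Lemma 9 gives
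$$\mathbf ED\le\frac Pn\Big(\frac1n-\frac P4\|\mu\|^2\Big)\le-\frac{P^2}{8n}\|\mu\|^2 .$$

The function $U$ is a quadratic form whose matrix has entries in $[0,s_*\Delta]$. Together with Lemma 1(3), this shows that $|D|\le C|a|\le C$. By (11), it follows that $\mathbf ED^2\le C\|\mu\|^2/n$. For a sufficiently small constant $\theta>0$, therefore,
$$\mathbf Ee^{\theta D}\le1+\theta\mathbf ED+\theta^2\mathbf ED^2\le1-c\beta/n .$$

Finally, Lemmas 1(3) and 5 give $0\le Z\le C\sqrt{\tau/n}$ on probability vectors. Apply Lemma 4 to $\theta Z(\mu(l))$. $\square$

### 4.2 Proof of Theorem 1

Put $s=\tau/n$, so that $s\ge c\log n$. Let $p$ be the largest power of two not exceeding $\min(\sqrt s,\log n)$, and let $\beta=\delta^2/p$. For large $n$ we have $p\ge2$ and $\beta\ge8/(Pn)$.

By Lemma 10, the probability that no $p$-spread vector is visited by time $K_2\tau$ is at most
$$\exp\big(C\sqrt s-c\delta^2K_2s/p\big)\le\exp\big(-(c\delta^2K_2-C)\sqrt s\big).$$
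For a sufficiently large constant integer $K_2$, this is at most $\delta^p$. Lemma 8 now gives
$$T_{\rm ind}(\epsilon)\le C\tau\Big(\log\epsilon^{-1}+\frac{\log n}{\sqrt s}\Big),$$
which is the first claim. The other claims follow from Lemma 5. $\square$

## 5 Separation of Dependent and Independent Communication

We now show that the second term in Theorem 1 is necessary up to $(\log\log n)^2$, and that it is caused by independence.

**Theorem 2.** Fix $P\in(0,1)$. For every large $n$ and every integer $\ell$ with $\sqrt{\log n}\le\ell\le\log n$, there is a connected $n$-node network of maximum degree three, with $a_{ij}=a_{ji}=1/3$ on every edge, such that for all $0<\epsilon\le1/4$:

1. $cn\ell^2\le\tau\le Cn\ell^2$;
2. $T_{\rm dep}(\epsilon)\le Cn\ell^2\log\epsilon^{-1}$;
3. $T_{\rm ind}(\epsilon)\ge cn\ell\log n/(\log\ell)^2$.

The constants depend only on $P$.

Taking $\ell=\lceil\sqrt{\log n}\rceil$ and using Theorem 1 gives the main conclusion.

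**Theorem 3.** Fix $\Delta\ge3$, $0<a_*\le1/3$, $0<P<1$ and $0<\epsilon\le1/4$. There are constants $c',C'>0$ such that, for all large $n$,
$$c'\,\frac{\sqrt{\log n}}{(\log\log n)^2}\ \le\ \sup\frac{T_{\rm ind}(\epsilon)}{T_{\rm dep}(\epsilon)}\ \le\ C'\sqrt{\log n},$$
where the supremum is over all $n$-node networks satisfying A1.

**Remark 2.** The selection matrix in Theorem 2 is symmetric, so both connectivity assumptions of [1] hold. The two algorithms share their network, their success probability and their expected dynamics.

**Remark 3.** For $\ell=\lfloor\log n/(\log\log n)^3\rfloor$ and fixed $\epsilon$, the ratio still tends to infinity. The threshold $n\log^2n$ in Theorem 1 is therefore optimal up to a power of $\log\log n$.

### 5.1 The Network and a Key Lemma

Put $h=\lceil\sqrt n\rceil$ and $N=n-h\ell$. Cubic graphs with edge expansion at least an absolute constant exist on every large even number of nodes [15]. Take one on $N-h$ or $N-h-1$ nodes, whichever is even.

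Choose $h$ edges at pairwise distance at least $\frac14\log_2n$. A greedy choice works, since only $O(n^{1/4})$ edges lie within this distance of a given edge. Subdivide each chosen edge by one new node, called a *root*. If necessary, subdivide one further edge so that the graph has $N$ nodes.

The resulting graph is the *core* $\mathcal C$. Give its edges weight $2/3$. Subdividing edges once reduces expansion by at most a constant factor. By Cheeger's inequality, the Laplacian $\mathcal L_{\mathcal C}$ has spectral gap at least an absolute constant $\gamma\in(0,1]$.

Attach to each root a path of $\ell$ new nodes, called a *tail*. Number its nodes $1,\dots,\ell$, with the root as node $0$. Let $\mathcal T$ be the set of all $h\ell$ tail nodes, and let $\mathcal R$ be the set of roots. Set $a_{ij}=1/3$ for all adjacent $i,j$, and put the rest of each row on the diagonal. Write $\kappa=h\ell/N$, which tends to zero.

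**Lemma 11.** There is a vector $f$ with $\|f\|_\infty\le C\ell^2$, with $|f_i-f_j|\le C\ell$ on every edge, and with
$$\mathcal Lf=\mathbf 1_{\mathcal T}-\kappa\mathbf 1_{\mathcal C}.$$

*Proof.* On the core, put
$$\psi=\int_0^\infty\Big(e^{-u\mathcal L_{\mathcal C}}\mathbf 1_{\mathcal R}-\frac hN\mathbf 1\Big)du,$$
so that $\mathcal L_{\mathcal C}\psi=\mathbf 1_{\mathcal R}-(h/N)\mathbf 1$. We claim that $\|\psi\|_\infty\le C$.

Let $u_0=\gamma^{-1}\log n$. The integrand has norm at most $\sqrt h\,e^{-\gamma u}$, so the range $u>u_0$ contributes $O(1)$. Also $u_0h/N=O(1)$. It remains to bound the expected time that the continuous-time walk with generator $-\mathcal L_{\mathcal C}$ spends in $\mathcal R$ before $u_0$.

Say that an episode begins at the first visit to a root, and whenever the walk reaches a root different from the last one visited. The walk makes at most $2u_0$ jumps in expectation, and each change of root needs at least $\frac14\log_2n$ jumps. The expected number of episodes is therefore $O(1)$. By the strong Markov property, the expected time spent at the root in each episode is at most
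$$\int_0^{u_0}(1/N+e^{-\gamma u})\,du=O(1).$$
This proves the claim.

Set $f=\ell\psi$ on the core, and extend it along each tail by $f_j-f_{j-1}=\frac32(\ell-j+1)$. Then $(\mathcal Lf)_j=1$ at every tail node. At a root, $\mathcal Lf$ equals $\ell(1-h/N)-\ell=-\kappa$, and it also equals $-\kappa$ at the other core nodes. The two bounds follow from the claim. $\square$

### 5.2 Proof of Theorem 2

#### 5.2.1 Expected Dynamics and Perfectly Dependent Communication

*Part 1.* Take the vector equal to $j$ at node $j$ of one tail, and zero elsewhere. Its energy is $O(\ell)$, and its squared distance to the consensus line is at least $c\ell^3$. Hence $\lambda_2\le C/\ell^2$, and Lemma 5 gives $\tau\ge cn\ell^2$.

For the upper bound, take a set of at least $n/4$ nodes. Its intersection $S$ with the core has at least $N/5$ nodes. Observed only while it is in the core, the chain $\bar W$ has transition matrix $I-\frac P{2n}\mathcal L_{\mathcal C}$. By the spectral gap, the expected number of slots it spends in the core before hitting $S$ is at most $Cn\log n$.

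Let $(X_k)$ denote the chain $\bar W$. The process
$$f_{X_k}+\frac P{2n}\sum_{l<k}(\mathcal Lf)_{X_l}$$
is a martingale. By optional stopping and Lemma 11, the expected number of slots spent in $\mathcal T$ before hitting $S$ is at most $Cn\ell^2+\kappa\,Cn\log n$. Since $\log n\le\ell^2$, Lemma 2 gives $\tau\le Cn\ell^2$.

*Part 2.* Assume A2, and let $p$ be the largest power of two not exceeding $\log n$. We verify the hypothesis of Lemma 8 with $k_0\le Cn\ell^2$, in two stages.

**First stage.** Run the backward process until $\|\mu\|^2\le\delta/(2\ell)$. Before this time, $\|\mu\|^2\ge2/n$. Thus $v=\mu-\mathbf 1/n$ satisfies
$$\tfrac12\|\mu\|^2\le\|v\|^2=\langle v,\mu\rangle\le\|v\|_\infty .$$
Lemma 1(1) then gives $\mathcal E(\mu)\ge c\|\mu\|^6$.

Put $V=\|\mu\|^{-2}$ and $d_{ij}=|\mu_i-\mu_j|$. An update on $\{i,j\}$ decreases $\|\mu\|^2$ by $d_{ij}^2/2$. By convexity it increases $V^2$ by at least $V^3d_{ij}^2$. The bound on $\mathcal E(\mu)$ implies
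$$\sum_{\text{edges}}\min(1,V^3d_{ij}^2)\ge c .$$
Each edge is updated with probability $2P/(3n)$, so the value $V'$ after one slot satisfies $\mathbf Ee^{-(V'^2-V^2)}\le1-c/n$. By Lemma 4 applied to $-V^2$, this stage lasts more than $k$ slots with probability at most $\exp(C\ell^2-ck/n)$.

**Second stage.** At the end of the first stage, put $\nu=\min(\mu,1/\ell)$. The discarded mass is at most $\ell\|\mu\|^2\le\delta/2$. Let $\nu$ evolve by the same matrices as $\mu$. Its total mass stays constant, and $0\le\nu\le\mu$. Under A2 the bound $\|\nu\|_\infty\le1/\ell$ also persists. Stop when
$$\Xi(\nu):=\sum_{j\in\mathcal T}\nu_j+\ell^2\sum_{j\in\mathcal C}\nu_j^2\le\delta^2/2 .$$

Consider $Y=\langle f,\nu\rangle+\ell^2\|\nu\|^2$, which satisfies $|Y|\le C\ell^2$. An update on an edge with $d=|\nu_i-\nu_j|$ changes $Y$ by $D=D_1-D_2$, where $D_1$ is the change in $\langle f,\nu\rangle$ and
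$$|D_1|\le C\ell d,\qquad D_2=\ell^2d^2/2,\qquad\ell d\le1 .$$
Thus $|D|\le C$ and $D^2\le CD_2$. By Lemma 11 and the spectral gap of the core,
$$\mathbf ED_1\le-\frac P{2n}\Big(\sum_{j\in\mathcal T}\nu_j-\kappa\Big),$$
$$\mathbf ED_2=\frac{P\ell^2}{2n}\mathcal E(\nu)\ge\frac{P\gamma\ell^2}{2n}\Big(\sum_{j\in\mathcal C}\nu_j^2-\frac1N\Big).$$
For a small constant $\theta>0$ and large $n$, we obtain, as long as the stage has not ended,
$$
\begin{aligned}
\mathbf Ee^{\theta D}&\le1+\theta\mathbf ED_1-\frac\theta2\mathbf ED_2\\
&\le1-\frac{\theta P}{4n}\Big(\gamma\,\Xi(\nu)-2\kappa-\frac{\ell^2}N\Big)\le1-\frac cn .
\end{aligned}
$$
By Lemma 4, this stage also lasts more than $k$ slots with probability at most $\exp(C\ell^2-ck/n)$.

Since $p\le\ell^2$, at the end of the second stage we have
$$\sum_j(\mu_j-\delta/p)_+\le\frac\delta2+\sum_{j\in\mathcal T}\nu_j+\frac p\delta\sum_{j\in\mathcal C}\nu_j^2\le\frac\delta2+\frac{\Xi(\nu)}\delta\le\delta .$$
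So $\mu$ is $p$-spread. If each stage is allowed a sufficiently large constant multiple of $n\ell^2$ slots, the total failure probability is at most $\delta^{\ell^2}\le\delta^p$. Lemma 8 and Part 1 now prove Part 2.

#### 5.2.2 Independent Communication

*Part 3.* Assume A3 and take $x(0)=\mathbf 1_{\mathcal T}$, so that $\mathcal H(0)=1$.

On each tail, define a comparison process $z$ with initial values $z_1=\dots=z_\ell=1$. It follows the updates on the $\ell$ edges of that tail, except that $z_0$ is held at $0$. Updates preserve order and the true root value is nonnegative. Hence $x\ge z$ on the tail at all times.

Put
$$\eta=\frac{3\log\ell}{(1-P)\ell},\qquad m_0=\Big\lfloor\frac{\log n}{8\eta^2}\Big\rfloor .$$
For large $n$ we have $\eta<1/2$ and $1\le m_0\le\ell^4$. Let $E_m$ be the event that $z_\ell\ge1/2$ after $m$ meetings on the tail. We claim that
$$\mathbf P(E_m)\ge\tfrac14n^{-1/4}\qquad\text{for all }m\le m_0.\tag{12}$$

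In each meeting the edge is uniform among the $\ell$ edges, and each of the two one-sided outcomes has probability $P(1-P)$. Define a new law $\mathbf Q$, under which meetings are still independent, as follows. Multiply by $1+\eta$ the probability that only the endpoint nearer the root receives a message. Multiply the probability of the opposite one-sided outcome by $1-\eta$. Leave the other probabilities unchanged.

The relative entropy per meeting is at most the $\chi^2$ divergence, which equals $2P(1-P)\eta^2$. Over $m$ meetings, therefore,
$$\mathrm{KL}(\mathbf Q\,\|\,\mathbf P)\le m\eta^2\le\tfrac18\log n .$$

Let $\eta'=(1-P)\eta=3(\log\ell)/\ell$. Consider a walk $X$ on $\{0,\dots,\ell\}$, started at $\ell$ and absorbed at $0$. It steps up with probability $P(1+\eta')/(2\ell)$, except at $\ell$. It steps down with probability $P(1-\eta')/(2\ell)$, and otherwise stays. Its transition matrix is the mean update matrix of $z$ under $\mathbf Q$. Hence $\mathbf E_{\mathbf Q}(1-z_\ell)$ is the probability of absorption within $m$ steps.

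Put $\zeta=(1-\eta')/(1+\eta')\le e^{-2\eta'}$. The process $\zeta^X$ has zero drift except at $\ell$, where its drift is at most $\zeta^{\ell-1}$. For large $n$, the absorption probability is thus at most
$$\mathbf E\zeta^{X_m}\le(m+1)\zeta^{\ell-1}\le(\ell^4+1)\ell^{-5}\le1/4 .$$
Markov's inequality gives $\mathbf Q(E_m)\ge1/2$. The data-processing inequality, applied to the indicator of $E_m$, gives
$$\mathbf Q(E_m)\log\frac1{\mathbf P(E_m)}\le\mathrm{KL}(\mathbf Q\,\|\,\mathbf P)+\log2 .$$
This proves (12).

Now let $t=\lfloor nm_0/(20\ell)\rfloor$. In $t$ slots, a given tail has on average $2t\ell/(3n)\le m_0/30$ meetings. By two applications of Markov's inequality, with probability at least $14/15$ at least half of the tails have at most $m_0$ meetings.

Condition on which tail, if any, is selected in each slot. The comparison processes on different tails are then independent. On the event just described, (12) shows that some tail has $z_\ell\ge1/2$ at time $t$ with conditional probability at least $1-\exp(-n^{1/4}/8)$.

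On the other hand, $\mathbf E\bar x(t)=h\ell/n\to0$. Hence $\min_ix_i(t)\le1/4$ with probability tending to one. For large $n$ we conclude that
$$\mathbf P\big(\mathcal H(t)\ge1/4\big)\ge9/10>\epsilon .$$
Since $\mathcal H$ is nonincreasing,
$$T_{\rm ind}(\epsilon)>t\ge c\,n\ell\log n/(\log\ell)^2 .$$
This proves Theorem 2. $\square$

## 6 Conclusions

The bound of [1] for independent communication cannot be improved to a constant multiple of the computation time under dependent communication. This is so even for maximum degree three and identical success probabilities. Under A1 it can be improved to within a factor $O(\sqrt{\log n})$, and the exponent $1/2$ is optimal. The table summarizes the results for fixed $P$, $\epsilon$, $\Delta$ and $a_*$.

| Networks | $T_{\rm ind}(\epsilon)/T_{\rm dep}(\epsilon)$ |
|---|---|
| All networks satisfying A1 | $O(\sqrt{\log n})$ |
| Networks satisfying A1 with $\tau\ge n\log^2n$ | $O(1)$ |
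| Theorem 2 with $\ell=\lceil\sqrt{\log n}\rceil$ | $\Omega\big(\sqrt{\log n}/(\log\log n)^2\big)$ |

Two questions remain open. The bounds in Theorem 3 differ by a factor $(\log\log n)^2$. For networks with unbounded degrees or very unequal selection probabilities, the upper bound given here is only the $O(\log n)$ of Remark 1.

## References

[1] G. Shi, M. Johansson and K. H. Johansson, "Randomized gossip algorithm with unreliable communication," arXiv:1203.6028, 2012.

[2] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Information Theory*, vol. 52, pp. 2508–2530, 2006.

[3] F. Fagnani and S. Zampieri, "Asymmetric randomized gossip algorithms for consensus," *IFAC World Congress*, 2008.

[4] F. Fagnani and S. Zampieri, "Randomized consensus algorithms over large scale networks," *IEEE J. Selected Areas in Communications*, vol. 26, pp. 634–649, 2008.

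[5] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," *Automatica*, vol. 49, 2013.

[6] D. Aldous and D. Lanoue, "A lecture on the averaging process," *Probability Surveys*, vol. 9, pp. 90–102, 2012.

[7] S. Chatterjee, P. Diaconis, A. Sly and L. Zhang, "A phase transition for repeated averages," *Annals of Probability*, vol. 50, pp. 1–17, 2022.

[8] M. Quattropani and F. Sau, "Mixing of the averaging process and its discrete dual on finite-dimensional geometries," *Annals of Applied Probability*, vol. 33, 2023.

[9] R. Movassagh, M. Szegedy and G. Wang, "Repeated averages on graphs," *Annals of Applied Probability*, vol. 34, pp. 3781–3819, 2024.

[10] D. Elboim, Y. Peres and R. Peretz, "The edge-averaging process on graphs with random initial opinions," arXiv:2504.19942, 2025.

[11] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016, Chapter 4.

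[12] Y. Peres and P. Sousi, "Mixing times are hitting times of large sets," *J. Theoretical Probability*, vol. 28, pp. 488–519, 2015.

[13] R. I. Oliveira, "Mixing and hitting times for finite Markov chains," *Electronic J. Probability*, vol. 17, 2012.

[14] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, pp. 1679–1706, 1994.

[15] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combinatorics*, vol. 9, pp. 241–244, 1988.
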